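# SHOULD THE FOLDS BE DISJOINT? OPTIMAL MULTIFOLD CROSS VALIDATION FOR MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

We consider variable selection in nested linear regression models by cross validation with a fixed number of splits, whose sizes, overlaps and weights are arbitrary. Among schemes with $r$ splits and no larger bias, $r$-fold cross validation maximizes the limiting chance of selecting the true model, for every number of superfluous covariates, if and only if $r\ge 6$. For every $r$, the maximum is attained by a mixture of $r$-fold cross validation and repeated learning-testing. For $r\ge10$, $r$-fold cross validation is also uniformly most powerful for detecting one small coefficient, among all schemes with $r$ splits that overfit no more often.

**1. Introduction.** Anyone who selects a model by cross validation (CV) must decide which parts of the sample to hold out. Zhang (1993) compared three choices for nested regression models: deleting every subset of a given size, $r$-fold CV, and repeated learning-testing (RLT), which deletes subsets drawn at random. His comparison turns on the number of fits, the bias of the criterion as an estimate of prediction error, and the chance of selecting the true model. This suggests fixing the first two quantities and optimizing the third. Given $r$ fits and the bias of $r$-fold CV, are disjoint folds the best choice?

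There is reason for doubt. Zhang's limit theorem shows that $r$-fold CV decides on an additional covariate by a $t$-test with $r-1$ degrees of freedom. Overlapping test sets can supply an $r$th degree of freedom, at the cost of weighting the observations unevenly. We determine which effect prevails.

Earlier comparisons of splitting schemes mostly concern variance; see Burman (1989) and Fuchs and Krautenbacher (2014). Arlot and Lerasle (2016) compute variances of differences of criteria for $r$-fold CV and RLT in density estimation, and relate them to selection by a heuristic. O'Connell and Speiser (2026) prove that, for every $r$, $r$-fold CV has the smallest first order variance at its training size. Wu (2026) shows, for fixed data and test sets of size three, that minimizing variance need not minimize the chance of a wrong ranking. Shao (1993) proves that balanced incomplete and random schemes select consistently when the training fraction tends to zero. Here we optimize the limiting distribution of the selected model itself, over all schemes with a given budget. We know of no earlier result of this kind, and the answer, unlike that for first order variance, depends on $r$.

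Let $Y=X\beta+\varepsilon$, where $X$ is a fixed $n\times K$ matrix with rows $x_i^{\mathsf T}$, and $\beta=(\beta_1,\dots,\beta_{k_0},0,\dots,0)^{\mathsf T}$ with $\beta_{k_0}\neq0$. Put $m=K-k_0\ge1$. For $s\subset\{1,\dots,n\}$, let $X_s$ contain the rows in $s$ and $X_{s,k}$ its first $k$ columns. Let $\hat\beta_{(-s),k}$ be the least squares estimate based on the first $k$ covariates and the cases outside $s$. A *scheme with $N$ splits* consists of test sets $s_1,\dots,s_N$ and fixed weights $w_j>0$ with sum one. It selects the minimizer $\hat k$ of

$$
\mathrm{CV}_k=\sum_{j=1}^N\frac{w_j}{|s_j|}\,\bigl\|Y_{s_j}-X_{s_j,k}\hat\beta_{(-s_j),k}\bigr\|^2,\qquad k\le K .
$$

We keep $K$ and $N\ge2$ fixed as $n\to\infty$. Test sets may be repeated, so schemes with fewer splits are included. If $|s_j|/n\to\lambda_j$, the *penalty* of the scheme is

$$
\alpha=\sum_j w_j\alpha_j,\qquad \alpha_j=\frac{2-\lambda_j}{1-\lambda_j}>2 .
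$$

For equal test sizes this is the constant in Zhang's final prediction error criterion. As explained after Lemma 1, $\alpha-2$ measures the bias.

One family of schemes will be central. Let $0<\lambda<1$ with $N\lambda$ an integer, and let $0\le\eta\le1$. The *hybrid scheme* $H(\eta)$ has equal weights. For each $J\subset\{1,\dots,N\}$, the limiting proportion of cases belonging to exactly the sets $s_j$, $j\in J$, is

$$
(1-\eta)\binom{N}{N\lambda}^{-1}\mathbf 1\{|J|=N\lambda\}+\eta\,\lambda^{|J|}(1-\lambda)^{N-|J|}. \tag{1.1}
$$

Its penalty is $\alpha=(2-\lambda)/(1-\lambda)$. The scheme $H(1)$ has the overlaps of RLT, while $H(0)$ tests all cases equally often. When $N=r$ and $\lambda=1/r$, $H(0)$ is $r$-fold CV.

Section 2 reduces an arbitrary scheme to a quadratic form and finds constraints on its eigenvalues. Section 3 shows that some hybrid is always optimal, and that $H(0)$ is optimal for all $m$ exactly when $N\ge\alpha^2+1$. Section 4 treats power, and Section 5 gives examples and open questions.

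**2. Basic results.** We work under the following conditions.

ASSUMPTION A. $|s_i\cap s_j|/n\to\lambda_{ij}$ for all $i,j$, and $\lambda_j=\lambda_{jj}\in(0,1)$.

ASSUMPTION B. For a positive definite $\Omega$, $n^{-1}X^{\mathsf T}X\to\Omega$ and $n^{-1}X_{s_i\cap s_j}^{\mathsf T}X_{s_i\cap s_j}\to\lambda_{ij}\Omega$ for all $i,j$.

ASSUMPTION C. $\max_{i\le n}\|x_i\|^2/n\to0$.

ASSUMPTION D. The errors are iid with mean $0$ and variance $\sigma^2\in(0,\infty)$.

Given the other conditions, Chebyshev's inequality shows that the second part of Assumption B holds in probability if the cases are randomly shuffled before splitting. This suffices, by passing to subsequences.

Let $Z,W_1,\dots,W_N$ be jointly normal with mean zero and variance one, with $Z$ independent of the $W_j$ and

$$
\operatorname{cov}(W_i,W_j)=\frac{\lambda_{ij}-\lambda_i\lambda_j}{\{\lambda_i(1-\lambda_i)\lambda_j(1-\lambda_j)\}^{1/2}} .
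$$

Define

$$
Q(\theta)=-(Z+\theta)^2+2(Z+\theta)\sum_j\frac{w_jW_j}{(\alpha_j-2)^{1/2}}+\sum_jw_j\alpha_jW_j^2 . \tag{2.1}
$$

The first lemma is a routine extension of Theorem 3 of Zhang (1993). The random walk approach goes back to Shibata (1976).

LEMMA 1. *Let $S_0=0,S_1,\dots$ be a random walk with steps distributed as $Q(0)$. Under Assumptions A–D, $\hat k-k_0$ converges in distribution to $\arg\min_{0\le i\le m}S_i$. If instead $K=k_0+1$ and $\beta_K=\theta\sigma\{(\Omega^{-1})_{KK}/n\}^{1/2}$, then*

$$
\mathbf P(\hat k=K)\to\Pi(\theta):=\mathbf P\{Q(\theta)<0\}.
$$

PROOF. A triangular change of covariates preserves the nested models, so we may take $\Omega=I$. For $k<k_0$, the difference $\mathrm{CV}_k-\mathrm{CV}_{k_0}$ has a positive limit in probability, and these models can be ignored. Put

$$
U_j=\frac{n^{1/2}X_{s_j^c}^{\mathsf T}\varepsilon_{s_j^c}}{\sigma(n-|s_j|)},\qquad
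V_j=\frac{n^{1/2}X_{s_j}^{\mathsf T}\varepsilon_{s_j}}{\sigma|s_j|}.
$$

By the Lindeberg theorem and a comparison of covariances, the $K$ coordinates of $(U_j,V_j)_{j\le N}$ converge to independent copies of

$$
\bigl(Z+(\alpha_j-2)^{1/2}W_j,\ Z-(\alpha_j-2)^{-1/2}W_j\bigr)_{j\le N}. \tag{2.2}
$$

For $k\ge k_0$, let $D=n^{1/2}\sigma^{-1}(\hat\beta_{(-s_j),k}-\beta)$, with the estimate padded by zeros. Its first $k$ coordinates equal those of $U_j$ up to $o_p(1)$, and

$$
\frac{n}{\sigma^2|s_j|}\Bigl(\|Y_{s_j}-X_{s_j,k}\hat\beta_{(-s_j),k}\|^2-\|\varepsilon_{s_j}\|^2\Bigr)=\|D\|^2-2D^{\mathsf T}V_j+o_p(1).
$$

Hence, for $k>k_0$,

$$
n\sigma^{-2}(\mathrm{CV}_k-\mathrm{CV}_{k-1})=\sum_jw_j(U_{jk}^2-2U_{jk}V_{jk})+o_p(1).
$$

Substituting (2.2) gives $Q(0)$. Under the local alternative, the last coordinate of $D$ is $-\theta$ for $k=k_0$. This adds $\theta$ to both $U_{jK}$ and $V_{jK}$ in the last display, giving $Q(\theta)$. Ties have probability zero in the limit, so both claims follow. □

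Note that $\mathbf EQ(0)=\alpha-1$. On the same scale, a superfluous covariate raises the expected prediction error by $1$. Thus $\alpha-2$ is the bias per superfluous covariate.

Write $\rho_i=\mathbf P(S_i<0)$. We say that one scheme *overfits no more* than another if its limiting distribution of $\hat k$ is stochastically no larger, for every $m$.

LEMMA 2. *The distribution of $\arg\min_{0\le i\le m}S_i$ depends only on $\rho_1,\dots,\rho_m$ and is stochastically increasing in each. Its mass at zero is strictly decreasing in each $\rho_i\in(0,1)$.*

PROOF. By Spitzer (1956), the mass at $j$ is $p_jq_{m-j}$, where

$$
\sum_jp_jz^j=\exp\sum_i\rho_iz^i/i,\qquad \sum_jq_jz^j=\exp\sum_i(1-\rho_i)z^i/i .
$$

Take a uniform random permutation of $m$ objects, and mark each cycle of length $i$ independently with probability $\rho_i$. Cycle counts $(n_i)$ occur with probability $\prod_i(i^{n_i}n_i!)^{-1}$, so the total marked length equals $j$ with probability $p_jq_{m-j}$. Couple the marks. □

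The next lemma contains all that we use about a competing scheme.

LEMMA 3. *Consider a scheme with $N$ splits and penalty $\alpha$, and put $\tau=1/(\alpha-1)$. There are $\delta\in[0,1)$, coefficients $c_1\ge\dots\ge c_N\ge0$ and a unit vector $(v_0,\dots,v_N)$ such that*

$$
(1-\delta)Q(\theta)\overset{d}{=}\sum_{j=1}^Nc_j(\zeta_j+\theta v_j)^2-(\zeta_0+\theta v_0)^2, \tag{2.3}
$$

*where the $\zeta_j$ are iid $N(0,1)$. With $A=\sum_jc_j$, $y=c_N$ and $\Delta=1-v_0^2$, we have*

$$
A=1+(\alpha-1)(1-\delta),\qquad y(\tau^2-\delta)\le\delta(1-\delta),\qquad \delta\le(1+c_1)\Delta. \tag{2.4}
$$

*Moreover,*

$$
\Delta\ge\tau^2y/(1+y)^2\qquad\text{if } c_1y\le1. \tag{2.5}
$$

PROOF. Let $\Sigma$ be the covariance matrix of the variables $(w_j\alpha_j)^{1/2}W_j$, so that $\operatorname{tr}\Sigma=\alpha$. Let $b_j=[w_j/\{\alpha_j(\alpha_j-2)\}]^{1/2}$. Jensen's inequality gives $\|b\|^2\ge1/\{\alpha(\alpha-2)\}$, and therefore

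$$
\tau_0^2:=\|b\|^2/(1+\|b\|^2)\ge\tau^2 .
$$

Let $e_0$ be the first coordinate vector of $\mathbb R^{N+1}$. Then $Q(\theta)$ is distributed as the quadratic form of a $N(\theta e_0,I)$ vector with matrix

$$
M=\begin{pmatrix}-1&b^{\mathsf T}\Sigma^{1/2}\\ \Sigma^{1/2}b&\Sigma\end{pmatrix}.
$$

Since $\Sigma\ge0$, $M$ has exactly one negative eigenvalue $-\nu$, and $\nu\ge1$. Call the other eigenvalues $\nu c_j$, put $\delta=1-1/\nu$, and let $v$ be $e_0$ expressed in the eigenbasis. This gives (2.3), and the trace gives the formula for $A$. From $e_0^{\mathsf T}Me_0=-1$ we get

$$
\sum_{j\ge1}(1+c_j)v_j^2=\delta, \tag{2.6}
$$

which gives the last inequality in (2.4).

The remaining claims are trivial if $y=0$. If $y>0$, then $M$ is invertible, and hence so is $\Sigma$. The Schur complement gives $e_0^{\mathsf T}M^{-1}e_0=-1/(1+\|b\|^2)$, that is,

$$
\sum_{j\ge1}(1+c_j^{-1})v_j^2=\frac{\tau_0^2-\delta}{1-\delta}. \tag{2.7}
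$$

By (2.6), the left side is at most $\delta/y$, which completes (2.4). The right side is nonnegative, hence at least $\tau_0^2-\delta$. Adding (2.6) and (2.7) therefore gives $\sum_{j\ge1}(2+c_j+c_j^{-1})v_j^2\ge\tau^2$. If all $c_j$ lie in $[y,1/y]$, each coefficient in this sum is at most $(1+y)^2/y$. This proves (2.5). □

Let $G_1,\dots,G_N$ be standard gamma variables of shape $a\ge1/2$, and let $G_0$ have shape $a_0\ge1/2$ and density $g$, all independent. Put

$$
T=\sum_{j\ge1} c_jG_j,\qquad P_{a,a_0}(c)=\mathbf P(G_0>T).
$$

By (2.3), $\rho_i=\rho_i(c):=P_{i/2,i/2}(c)$.

LEMMA 4. *Suppose all $c_j>0$. Put $f=\mathbf Eg(T)$, $t_j=c_j/(1+c_j)$ and $\Lambda=\sum_jt_jG_j$. Then*

$$
-(1+c_j)\frac{\partial P_{a,a_0}}{\partial c_j}=f\,\{a+(a_0-1)\pi_j\},\qquad
\pi_j=\frac{\mathbf E(t_jG_j\Lambda^{a_0-2})}{\mathbf E\Lambda^{a_0-1}} . \tag{2.8}
$$

*The $\pi_j$ sum to one, and $c_i\ge c_j$ implies $\pi_i\ge\pi_j$.*

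PROOF. The derivative is $-\mathbf E\{G_jg(T)\}$. Absorbing the factor $e^{-T}$ into the gamma densities gives

$$
(1+c_j)\mathbf E\{G_jg(T)\}/f=\mathbf E(G_j\Lambda^{a_0-1})/\mathbf E\Lambda^{a_0-1}.
$$

These expectations are finite because $Na+a_0>1$. Integration by parts in $G_j$ yields (2.8).

In the variables $z_l=t_lG_l$, the difference $\pi_i-\pi_j$ is the integral of $(z_i-z_j)e^{-z_i/t_i-z_j/t_j}$ against a positive weight symmetric in $z_i,z_j$. Symmetrizing produces the factor

$$
(z_i-z_j)\bigl(e^{-z_i/t_i-z_j/t_j}-e^{-z_j/t_i-z_i/t_j}\bigr),
$$

which is nonnegative when $t_i\ge t_j$. □

**3. The chance of overfitting.** In this section $N$ and $\lambda$ are fixed, $N\lambda$ is an integer, $\alpha=(2-\lambda)/(1-\lambda)$ and $\tau=1/(\alpha-1)$. For $0\le\delta<\tau^2$, define

$$
A(\delta)=\alpha-\frac\delta\tau,\qquad y(\delta)=\frac{\delta(1-\delta)}{\tau^2-\delta},\qquad \bar c(\delta)=\frac{A(\delta)-y(\delta)}{N-1},
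$$

and $c(\delta)=(\bar c(\delta),\dots,\bar c(\delta),y(\delta))$. We have

$$
1+y=\frac{\tau^2-\delta^2}{\tau^2-\delta},\qquad y'=\frac{\tau^2-2\delta\tau^2+\delta^2}{(\tau^2-\delta)^2}>0 . \tag{3.1}
$$

Thus $y$ increases from $0$ to $\infty$, and there is a unique $\delta_1\in(0,\tau^2)$ with $y(\delta_1)=A(\delta_1)/N$. We first show that hybrids attain equality in the middle constraint of (2.4).

LEMMA 5. *The scheme $H(\eta)$ has coefficients $c(\delta)$, up to order. Its value of $\delta$ is continuous in $\eta$, vanishes only at $\eta=0$, and exceeds $\delta_1$ at $\eta=1$.*

PROOF. Under (1.1), $|J|$ has variance $\eta N\lambda(1-\lambda)$. So the average $\bar W$ of the $W_j$ has variance $u=\eta/N$. The $W_j$ are equicorrelated, and (2.1) becomes

$$
Q(0)=-Z^2+\frac{2Z\bar W}{(\alpha-2)^{1/2}}+\alpha\bar W^2+\frac{\alpha(1-u)}{N-1}\chi^2_{N-1},
$$

with $Z$, $\bar W$ and the chi-squared variable independent. Let $-\nu$ and $\nu y$ be the eigenvalues belonging to the first three terms. The determinant and trace give

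$$
(1-\tau^2)\nu^2y=\alpha u=1+\nu(y-1).
$$

With $\nu=1/(1-\delta)$, this yields $y(\tau^2-\delta)=\delta(1-\delta)$. The eigenvalue $\nu$ is continuous in $u$ and exceeds $1$ exactly when $u>0$. At $\eta=1$, $\nu y=\nu-1+\alpha/N$ exceeds the remaining positive eigenvalues $\alpha/N$, so $\delta>\delta_1$. □

For $a=1/2$, the next lemma is essentially the inequality of Hájek (1957). For larger $a$ we add exponential variables and locate a mode, a device used by Bock, Diaconis, Huffer and Perlman (1987).

LEMMA 6. *Suppose $c_j\ge0$, $\sum_j c_j=A\ge1$ and $c_N\le y\le A/N$. Put $\bar c=(A-y)/(N-1)$. Then $P_{a,a}(c)\ge P_{a,a}(\bar c,\dots,\bar c,y)$.*

PROOF. Write $P=P_{a,a}$. By continuity, assume all $c_j>0$. We claim that $\partial_1P\ge\partial_jP$ whenever $c_1$ is a largest coordinate. For $a\le1$, the survival function of $G_0$ is convex. So $P$ is convex and symmetric, and the claim follows.

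For $a>1$, let $\phi$ be the density of $L=T+c_1E_1+c_jE_2-G_0$, where $E,E_1,E_2$ denote independent standard exponentials. It is log-concave and continuously differentiable. We use two standard facts. First, $\mathbf E\{G\psi(G)\}=a\mathbf E\psi(G+E)$ for a gamma variable $G$ of shape $a$. Second, if $L'+cE$ has density $\psi$, with $E$ independent of $L'$, then $L'$ has density $\psi+c\psi'$. These give

$$
\partial_jP=-a\{\phi(0)+c_1\phi'(0)\},\qquad \partial_1P=-a\{\phi(0)+c_j\phi'(0)\}.
$$

It therefore suffices to show that a mode $x_0$ of $\phi$ is positive.

Write $L=\sum_l d_l\Gamma_l$, with independent gamma variables of shapes $n_l$ and coefficients $d_l\le c_1$. Let $\phi_l(x)=\mathbf E\phi(x-d_lE)$. The same two facts give

$$
x\phi(x)=\sum_ln_ld_l\phi_l(x),\qquad \phi(x)+x\phi'(x)=\sum_ln_l\{\phi(x)-\phi_l(x)\}.
$$

By the second identity, the nonnegative numbers $\omega_l=n_l\{1-\phi_l(x_0)/\phi(x_0)\}$ sum to one. By the first,

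$$
x_0=\mathbf EL-\sum_ld_l\omega_l\ge\mathbf EL-c_1=a(A-1)+c_j>0 .
$$

This proves the claim.

Now cut the coordinates of $c$ off at a level which descends continuously to $\bar c$. Give the amount removed to the coordinates below their targets $(\bar c,\dots,\bar c,y)$, in proportion to their deficits. Only largest coordinates ever decrease, so $P$ does not increase along the path. □

THEOREM 1. *Under Assumptions A–D, for every scheme with $N$ splits and penalty at most $\alpha$, there is $\delta\in[0,\delta_1]$ such that $\rho_i\ge\rho_i(c(\delta))$ for all $i$. Consequently some hybrid $H(\eta)$ overfits no more than the given scheme.*

PROOF. Use tildes for the quantities that Lemma 3 assigns to the given scheme, and put $\delta=\min(\tilde\delta,\delta_1)$. If $\tilde\delta\le\delta_1$, then (2.4) and $\tilde\tau\ge\tau$ give $\tilde A\le A(\delta)$ and $\tilde y\le y(\delta)$. If $\tilde\delta>\delta_1$, then $\tilde A<A(\delta_1)$ and $\tilde y\le\tilde A/N<y(\delta_1)$.

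In either case, increase $\tilde c_1$ until the coefficients sum to $A(\delta)$. This can only decrease the $\rho_i$. Now apply Lemma 6. The last statement follows from Lemmas 5 and 2. □

By compactness, for each $m$ some hybrid maximizes the limiting chance of correct selection. It remains to decide whether that hybrid can be $H(0)$.

THEOREM 2. *Suppose Assumptions A–D hold.*

(i) *If $N\ge\alpha^2+1$, then $H(0)$ overfits no more than any scheme with $N$ splits and penalty at most $\alpha$.*

(ii) *If $N<(\alpha-1)^2+2\alpha/m$, then for all small $\eta>0$ the limit of $\mathbf P(\hat k=k_0)$ is strictly larger for $H(\eta)$ than for $H(0)$. For $m=1$ this condition is $N<\alpha^2+1$.*

PROOF. Fix $i$, and put $a=i/2$ and $P=P_{a,a}$. Since $(N-1)\bar c'=-1/\tau-y'$, for $0<\delta<\delta_1$ we have

$$
\frac{d}{d\delta}\rho_i(c(\delta))=|\partial_1P|\;y'\Bigl(1+\frac1{\tau y'}-D\Bigr), \tag{3.2}
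$$

where, by Lemma 4,

$$
D=\frac{\partial_NP}{\partial_1P}=\frac{1+\bar c}{1+y}\cdot\frac{a+(a-1)\pi_N}{a+(a-1)\pi_1}.
$$

(i) We have $\pi_N\le\pi_1\le1/(N-1)$. The second factor of $D$ is thus at most $1$ for $a\ge1$, and at most $(N-1)/(N-2)$ for $a=1/2$. Using $\bar c\le\alpha/(N-1)$ and $N-2\ge\alpha^2-1$, we obtain

$$
(1+y)D\le\frac{N-1+\alpha}{N-2}\le1+\tau .
$$

Next, $y\le\alpha/N<1/2$, whereas $y(2\tau^2/3)>2/3$. Hence $\delta<2\tau^2/3$, and (3.1) gives

$$
(1+y)^2-\tau^2y'=\frac{\tau^2\delta(2\tau^2-3\delta)+\delta^4}{(\tau^2-\delta)^2}\ge0 .
$$

It follows that

$$
1+\frac1{\tau y'}-D\ge1+\frac{\tau}{(1+y)^2}-\frac{1+\tau}{1+y}=\frac{y(1+y-\tau)}{(1+y)^2}>0 .
$$

So every $\rho_i(c(\delta))$ is smallest at $\delta=0$. Apply Theorem 1 and Lemma 2.

(ii) Let $\delta\downarrow0$. Then $1+1/(\tau y')\to\alpha/(\alpha-1)$. If $Na>1$, dominated convergence in (2.8) gives $\pi_N\to0$ and $\pi_1\to1/(N-1)$, so

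$$
D\to\frac{a(N-1+\alpha)}{aN-1}.
$$

This limit exceeds $\alpha/(\alpha-1)$ exactly when $N<(\alpha-1)^2+2\alpha/i$.

In the remaining case $N=2$, $a=1/2$, Fatou's lemma gives $\mathbf E\{G_2g(T)\}\to\infty$, while $\mathbf E\{G_1g(T)\}\le\sup_x xg(x)/\bar c$ stays bounded. So $D\to\infty$.

Thus (3.2) is negative near zero for every $i\le m$. Lemmas 5 and 2 complete the proof. □

COROLLARY 1. *Among schemes with $r$ splits and penalty at most $(2r-1)/(r-1)$, $r$-fold CV maximizes $\lim\mathbf P(\hat k=k_0)$ for every $m$ if and only if $r\ge6$. RLT with $r$ test sets of size $n/r$ is not a maximizer for any $r\ge2$ and $m\ge1$.*

PROOF. With $\alpha=2+1/(r-1)$, the quantity $\alpha^2+1$ decreases in $r$. It equals $6.0625$ at $r=5$ and $5.84$ at $r=6$. For RLT, Lemma 5 gives $\tilde\delta>\delta_1$. In the proof of Theorem 1 the coefficient $\tilde c_1$ is then strictly increased, so every $\rho_i$ strictly decreases. □

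**4. The chance of detecting a small coefficient.** A scheme may overfit rarely just because it rarely admits a covariate. We therefore take $K=k_0+1$ and compare the power functions $\Pi(\theta)$ of Lemma 1. The size $\Pi(0)$ is the chance of overfitting. Let $N\ge3$, and put $R_i(c)=P_{1/2,\,i+1/2}(c)$. The Poisson representation of the noncentral chi-squared distribution gives

$$
B(c,\mu):=\mathbf P\Bigl\{(\zeta_0+\sqrt{2\mu})^2>\sum_{j\ge1}c_j\zeta_j^2\Bigr\}=\sum_{i\ge0}\frac{e^{-\mu}\mu^i}{i!}R_i(c).
$$

A noncentral chi-squared variable is stochastically increasing in its noncentrality. So $B$ increases with $\mu$, and (2.3) gives

$$
\Pi(\theta)\le B\bigl(c,(1-\Delta)\theta^2/2\bigr). \tag{4.1}
$$

Fix $\gamma>0$ and let $c^*=(\gamma,\dots,\gamma,0)$. Then $B(c^*,\theta^2/2)$ is the power of a two-sided $t$-test with $N-1$ degrees of freedom. For $\gamma=\alpha/(N-1)$ it is the power of $H(0)$. Lawton (1965) gives power bounds for statistics of this general type. We need a comparison in which the competitor has one more degree of freedom than the $t$-test.

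For $c\in[0,\infty)^N$, write

$$
\ell_j=\log(1+c_j),\qquad \ell^*=\log(1+\gamma),\qquad u_j=\ell_j-\ell^*,\qquad t=\frac{\gamma}{1+\gamma},
$$

$$
h=-\frac1{N-1}\sum_{j<N}u_j,\qquad \Phi=\sum_{j<N}\varphi(u_j),\qquad \varphi(u)=e^{-u}-1+u\ge0 .
$$

LEMMA 7. *There are constants $C>0$ and $\kappa$, depending only on $N$ and $\gamma$, such that*

$$
-2\log\frac{R_0(c)}{R_0(c^*)}\le C\Bigl\{\frac{N-1}{N-2}\,\ell_N-(N-1)h-\kappa\Phi\Bigr\} \tag{4.2}
$$

*and*

$$
\kappa\ge\frac{(2/\pi)(1-t)}{(N-1)t+(N-1)/(N-2)} . \tag{4.3}
$$

PROOF. Craig's (1991) formula states that $\mathbf P(\zeta_0^2>x)=\pi^{-1}\int_{\mathbb R} e^{-x(1+z^2)/2}(1+z^2)^{-1}dz$. With $t_j=c_j/(1+c_j)$, it gives

$$
R_0(c)=\frac1\pi\int_{\mathbb R}\prod_{j=1}^N\{(1+c_j)(1+t_jz^2)\}^{-1/2}\frac{dz}{1+z^2}.
$$

Let $\mathbf E^*$ refer to the density proportional to $(1+z^2)^{-1}(1+tz^2)^{-(N-1)/2}$. Apply Jensen's inequality, then $\log x\le x-1$, $t_j-t=(1-t)(1-e^{-u_j})$ and $t_N\le\ell_N$. The left side of (4.2) is then at most

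$$
\sum_{j<N}\{u_j+(C-1)(1-e^{-u_j})\}+\ell_N\mathbf E^*(1+z^2),\qquad C=\mathbf E^*\frac{1+z^2}{1+tz^2}.
$$

A ratio of beta integrals gives $\mathbf E^*(1+z^2)=C(N-1)/(N-2)$. This proves (4.2) with $\kappa=1-1/C$.

Equivalently, $\kappa=(1-t)\mathbf E\{\xi^2/(1+\xi^2)\}$, where $\xi$ has density proportional to $(1+tz^2)^{-(N+1)/2}$. Such a variable is $Z/(t^{1/2}\chi_N)$, with independent numerator and denominator. Since $\mathbf E\chi_N^{-1}=1/\mathbf E\chi_{N-1}\ge(N-1)^{-1/2}$, we have

$$
(\mathbf E|\xi|)^2\ge\frac{2}{\pi t(N-1)},\qquad \mathbf E\xi^2=\frac1{t(N-2)} .
$$

Now (4.3) follows from $(\mathbf E|\xi|)^2\le\mathbf E\{\xi^2/(1+\xi^2)\}\,\mathbf E(1+\xi^2)$. □

LEMMA 8. *Suppose a scheme with $N$ splits has $\Pi(0)\le R_0(c^*)$. Then its coefficients satisfy*

$$
h\le\frac{\ell_N}{N-2}-\frac{\kappa\Phi}{N-1}. \tag{4.4}
$$

*If also $\Delta\ge h$, then $\Pi(\theta)\le B(c^*,\theta^2/2)$ for all $\theta$.*

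PROOF. Since $\Pi(0)=R_0(c)$, (4.4) follows from (4.2).

For $i\ge1$, Lemma 4 shows that $-\partial R_i/\partial\ell_j$ is ordered as the $\ell_j$ are. So $R_i$ is Schur-concave in $(\ell_1,\dots,\ell_{N-1})$, and replacing these coordinates by their mean $\ell^*-h$ cannot decrease it. If $h\le0$, it follows that $R_i(c)\le R_i(c^*)$ for $i\ge1$. This also holds for $i=0$ by hypothesis, and (4.1) finishes this case.

Let $h>0$. For $0\le x\le h$, define $c^x$ by the log coordinates

$$
(\ell^*-x,\dots,\ell^*-x,(N-2)x).
$$

These are positive for $x>0$, because $\ell^*-h\ge\ell_N\ge(N-2)h$. The last inequality and the averaging just described give $R_i(c)\le R_i(c^h)$ for $i\ge1$. With $p=R_0(c^*)$, (4.2) applied to $c^x$ gives $R_0(c^x)\ge p$.

Fix $\mu>0$, let $\omega_i(x)$ be the Poisson probabilities with mean $\mu e^{h-x}$, and put

$$
\Psi(x)=\omega_0(x)\,p+\sum_{i\ge1}\omega_i(x)R_i(c^x).
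$$

Then $B(c,\mu)\le\Psi(h)$ and $\Psi(0)=B(c^*,\mu e^h)$. The recurrence for the incomplete gamma function gives $R_i-R_{i-1}=f_i$, where $f_i$ is the $f$ of Lemma 4 with $a=1/2$ and $a_0=i+1/2$. By that lemma, for $i\ge1$,

$$
\frac{d}{dx}R_i(c^x)=f_i\Bigl[\tfrac12+\bigl(i-\tfrac12\bigr)\{1-(N-1)\pi_N\}\Bigr]\le if_i .
$$

These derivatives are at most $Ni$ in absolute value, so we may differentiate termwise. Since $R_1(c^x)-p\ge f_1$,

$$
\Psi'(x)\le\sum_{i\ge1}i\omega_if_i-\omega_1\{R_1(c^x)-p\}-\sum_{i\ge2}i\omega_if_i\le0 .
$$

Hence $B(c,\mu)\le B(c^*,\mu e^h)$. Combine this with (4.1) and $(1-\Delta)e^h\le1$. □

Thus the extra degree of freedom gains at most a factor $e^h$ in noncentrality, while uneven use of the data multiplies the noncentrality by $1-\Delta$.

THEOREM 3. *Under Assumptions A–D, let a scheme have $N$ splits, a penalty $\alpha$ satisfying $N\ge\alpha^2+1$, and size at most $p<1$. Then its power nowhere exceeds that of the two-sided $t$-test of size $p$ with $N-1$ degrees of freedom.*

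PROOF. Choose $\gamma$ with $R_0(c^*)=p$. Since $c_1+(N-1)y\le\alpha$, we have $c_1y\le\alpha^2/\{4(N-1)\}<1$ and $y\le\alpha/N<1/\alpha$. By (2.5) and (4.4),

$$
\Delta\ge\frac{y}{(\alpha-1)^2(1+1/\alpha)^2}\ge\frac{y}{\alpha^2-1}\ge\frac{\ell_N}{N-2}\ge h .
$$

Apply Lemma 8. □

In particular, for $r\ge6$, $r$-fold CV is uniformly most powerful at its size among schemes with $r$ splits and penalty at most $(r-1)^{1/2}$. From ten folds on, the restriction on the penalty can be dropped.

THEOREM 4. *Let $r\ge10$, and let $\Pi_r$ be the power function of $r$-fold CV. Under Assumptions A–D, every scheme with $r$ splits and $\Pi(0)\le\Pi_r(0)$ satisfies $\Pi(\theta)\le\Pi_r(\theta)$ for all $\theta$.*

PROOF. Take $N=r$ and $1+\gamma=r^2/(r-1)^2$. Then

$$
\gamma<0.235,\qquad (N-1)\gamma<2.112,\qquad (N-1)\ell^*<2,\qquad 1-t\ge0.81 .
$$

The denominator in (4.3) is $3-3/r+1/r^2+1/(r-2)<3$, so $\kappa>0.17$.

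By Lemma 8, it is enough to rule out $\Delta<h$. Suppose that $\Delta<h$. Then $h>0$, and by (4.4) we can write $h=\omega\ell_N/(N-2)$ with $0<\omega\le1$ and $\ell_N>0$. Put $z=(N-2)\ell_N$.

Since $h>0$, we have $\sum_{j<N}\ell_j<(N-1)\ell^*<2$. Also $\ell_j\ge\ell_N$ for all $j$. Hence $y<0.235$, $z<2$ and $1+c_1<e^{2-z}$. Under these constraints, the convex sum $\sum_{j<N}e^{\ell_j}$ is largest when all but one of the $\ell_j$ equal $\ell_N$. As $(N-1)(e^{z/(N-2)}-1)$ decreases in $N$, this gives

$$
A\le(N-1)y+e^{2-z}-1\le F(z):=9(e^{z/8}-1)+e^{2-z}-1 .
$$

The function $F$ is convex, with $F(0.44)<4.27$, $F(0.9)<3.08$ and $F(2)<2.56$.

Since $ze^{2-z}\le e$ and $y\le(1+y)\ell_N$, we also have

$$
c_1y<1.235\,e/8<1,\qquad \delta\le(1+c_1)\Delta<\frac{ze^{2-z}}{(N-2)^2}<0.043 .
$$

So (2.5) applies, with $\tau=(1-\delta)/(A-1)$. Using $y\ge\ell_N$, the assumption $\Delta<h$ now implies

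$$
\omega(1+y)^2(A-1)^2>(N-2)(1-\delta)^2>7.3 . \tag{4.5}
$$

We contradict (4.5) in three cases.

*Case 1: $z\ge0.9$.* Then $A<3.08$, and the left side of (4.5) is below $1.235^2\times2.08^2<6.7$.

*Case 2: $z<0.9$ and $\Phi\le1/e$.* Then $y<0.12$, and every $u_j\le1$ because $\varphi(1)=1/e$. For $u\le1$ we have $e^u-1-u\le2\varphi(u)$. Indeed, the right side minus the left has derivative $-e^{-u}(e^u-1)(e^u-2)$, vanishes at $0$ and is positive at $1$. Since $\sum_{j<N}u_j<0$,

$$
A=y+(N-1)\gamma+(1+\gamma)\sum_{j<N}(e^{u_j}-1)<0.12+2.112+1.235\times2/e<3.15 .
$$

The left side of (4.5) is below $1.12^2\times2.15^2<5.9$.

*Case 3: $z<0.9$ and $\Phi>1/e$.* By (4.4),

$$
(1-\omega)\ell_N\ge\frac{N-2}{N-1}\,\kappa\Phi>0.055 .
$$

Since $\ell_N<0.1125$, this gives $\omega<0.52$. It also gives $z>0.44$, so $A<4.27$. Again $y<0.12$, and the left side of (4.5) is below $0.52\times1.12^2\times3.27^2<7$. □

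**5. Discussion.** Table 1 evaluates Theorem 2 for $r$-fold CV.

TABLE 1. *When overlap improves on $r$-fold CV*

| $r$ | $\alpha$ | $\alpha^2+1$ | Values of $m$ covered by Theorem 2(ii) |
|---|---|---|---|
| 2 | 3 | 10 | all |
| 3 | 5/2 | 7.25 | $m\le6$ |
| 4 | 7/3 | 6.44 | $m\le2$ |
| 5 | 9/4 | 6.06 | $m=1$ |
| $\ge6$ | $\le11/5$ | $\le5.84$ | none; $r$-fold CV is optimal |

For two fits the gain is substantial. With one superfluous covariate, 2-fold CV overfits with limiting probability $\mathbf P(F_{1,1}>3)=1/3$. The hybrid with $\delta=\delta_1$ has $A=(13+\sqrt{73})/8$ and overfits with probability $\mathbf P(F_{1,2}>A)=0.242$, at the same cost and bias. For $r=5$ the improvement is strict, but we do not claim that it is large.

The threshold also applies to other test fractions. For half samples, $\alpha=3$ and the threshold is $N=10$. Five independent repetitions of 2-fold CV use ten fits but provide only five degrees of freedom. For $m=1$ they overfit with probability $\mathbf P(F_{1,5}>3)=0.144$. The scheme $H(0)$ gives $\mathbf P(F_{1,9}>3)=0.117$. By Theorem 2, no scheme with ten splits, each training on at least half the sample, does better.

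Some questions remain open. We do not know whether Theorem 4 holds for any $r\le9$; the number ten comes from the estimates in its proof. The power results concern one additional covariate. Finally, when $N\lambda$ is not an integer, the proofs in Section 3 still give lower bounds for the $\rho_i$, but we have not determined when they are attained.
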